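\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp generic convergence rates for the multiobjective\\ Frank-Wolfe method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an $(\alpha,q)$-uniformly convex set with $q>2$, the multiobjective Frank-Wolfe method is known to converge at the rate $\Oh(k^{-q/(q-2)})$ if it stays away from unconstrained weak Pareto points, and at the rate $\Oh(k^{-q/(q-1)})$ if the objectives are strongly convex. We prove that, for almost every choice of the linear terms of the objectives and from every starting point, the first rate is in fact linear and the second is $\Oh(k^{-2})$. This holds on every strictly convex body that is definable in an o-minimal structure, in particular on all $\ell_q$ and Schatten balls with $1<q<\infty$. For sufficiently differentiable objectives, strong convexity can be dropped. On $\ell_q$-balls, with strongly convex objectives and Gaussian linear terms, the constants are polynomially bounded with high probability, for fixed $q$ and a fixed number of objectives. Under the original assumptions and for every instance, we also improve the known rates for the iterates and for the Frank-Wolfe gap. Examples show that the exceptional instances cannot be removed and that the order $k^{-2}$ is attained on an open set of instances.
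\\[2mm]
{\bf Keywords:} Frank-Wolfe method; multiobjective optimization; linear convergence; genericity; o-minimal structure.
\end{abstract}

\section{Introduction}

We consider the multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x)=(F_1(x),\dots,F_m(x)),
\end{equation}
where $\X\subset\R^n$ is nonempty, compact and convex, $n\ge2$, and $\R^n$ carries a norm $\|\cdot\|$. The following assumption is in force throughout.

\medskip\noindent{\bf(A1)} Each $F_j$, $j\in\J:=\{1,\dots,m\}$, is continuously differentiable on an open set $V\supset\X$, and for some $L>0$,
\[
0\le F_j(y)-F_j(x)-\inner{\nabla F_j(x)}{y-x}\le\tfrac L2\|y-x\|^2,\qquad x,y\in\X .
\]

The multiobjective Frank-Wolfe (M-FW) method is due to Assun\c c\~ao, Ferreira and Prudente \cite{AFP}, who proved the rate $\Oh(1/k)$. Adaptive variants appear in \cite{GF,CZTY}. Gon\c calves, Gon\c calves and Melo \cite{GGM} obtained faster rates by extending scalar results such as those of \cite{LP,GH,KdP}. They measure progress by $\hat h(x^k)=\min_j(F_j(x^k)-F_j(x^*))$, where $x^*$ is a limit point of the iterates. They prove linear convergence when $F$ is strongly convex and $x^*$ lies in the relative interior of $\X$. On an $(\alpha,q)$-uniformly convex set they prove:

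(i) $\hat h(x^k)=\Oh(k^{-q/(q-2)})$ for $q>2$, and a linear rate for $q=2$, if the iterates stay away from the unconstrained weak Pareto points \cite[Theorem 9]{GGM};

(ii) $\hat h(x^k)=\Oh(k^{-q/(q-1)})$ if $F$ is strongly convex \cite[Theorem 8]{GGM}.

To our knowledge these are still the best rates for M-FW on such sets. Both exponents tend to $1$ as $q$ grows. Already for $m=1$, the exponent in (ii) is attained when $q=2$ \cite{H1} and when $q\ge3$ \cite{H2}. For one objective, Pokutta \cite{Pok} recently gave a different algorithm with the rate $\Oh(k^{-(q+2)/(q-1)})$, and showed that this is the optimal dimension-free rate with a linear minimization oracle.

Our goal is to show that, for the unmodified M-FW method, the loss caused by $q$ is confined to a negligible set of instances. For $C\in\R^{m\times n}$ let
\[
F^C(x):=F(x)+Cx .
\]
Our main result, Theorem~\ref{thm:main}, concerns strictly convex bodies that are semialgebraic or, more generally, definable. For almost every $C$ and every starting point, it replaces (i) by a linear rate and (ii) by $\Oh(k^{-2})$. The latter rate needs no strong convexity if $F$ is of class $C^{m+1}$. Theorem~\ref{thm:smoothed} bounds the constants on $\ell_q$-balls, and Theorem~\ref{thm:local} is a local version for arbitrary compact convex sets. Theorem~\ref{thm:all} strengthens (i) and (ii) for every instance. Table~\ref{tab} compares the rates.

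For one objective, generic good behavior is to be expected. Almost every linear function grows quadratically away from its minimizer on a compact semialgebraic convex set \cite{BDL}, and growth of this kind makes the Frank-Wolfe method converge linearly \cite{Dunn}. This reasoning fails for $m\ge2$. The Pareto set is then typically $(m-1)$-dimensional, and it can meet the flat points of $\partial\X$ in a way that no small perturbation removes. We use a different mechanism. The M-FW direction has the same inner product with all active gradients, and these equations can prevent it from being a flat direction. A dimension count shows that generically they do so at all Pareto points at once. Generic linear perturbations were used earlier to study the topology of unconstrained Pareto sets \cite{Ham}.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}\hline
Result & Set $\X$ & Condition & Instances & Rate\\\hline
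\cite[Thm.~9]{GGM} & uniformly convex, $q>2$ & $\inf_k\omega(x^k)>0$ & all & $\Oh(k^{-q/(q-2)})$\\
Thm.~\ref{thm:main}(a) & strictly convex, definable & $\inf_k\omega(x^k)>0$ & almost all & linear\\\hline
\cite[Thm.~8]{GGM} & uniformly convex & $F$ strongly convex & all & $\Oh(k^{-q/(q-1)})$\\
Thm.~\ref{thm:main}(b) & strictly convex, definable & $F$ strongly convex or $C^{m+1}$ & almost all & $\Oh(k^{-2})$\\\hline
\end{tabular}
\caption{Rates of M-FW under (A1). The function $\omega$, defined in \eqref{def:u}, vanishes exactly at the unconstrained weak Pareto points.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes notation and studies the flat directions of a convex body. Section~\ref{sec:alg} recalls the algorithm and proves the basic estimates. The convergence theorems are in Section~\ref{sec:main}, the examples are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

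\section{Preliminary material}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\Sp$ for its unit sphere, $\|\cdot\|_*$ for the dual of $\|\cdot\|$, and $D$ for the $\|\cdot\|$-diameter of $\X$. Let $\Delta$ be the unit simplex of $\R^m$ and $F_\lambda:=\sum_j\lambda_jF_j$. If $\X$ has interior points, (A1) implies that the gradients are Lipschitz on $\X$, with constant $L$ when $\|\cdot\|=|\cdot|$ (mollify in the interior and use continuity).

A point $x\in\X$ is \emph{weak Pareto} if no $y\in\X$ satisfies $F_j(y)<F_j(x)$ for all $j$. Define the continuous functions
\begin{equation}\label{def:u}
u(x):=\max_{y\in\X}\min_{j\in\J}\big(F_j(x)-F_j(y)\big),\qquad
\omega(x):=\min_{\lambda\in\Delta}\|\nabla F_\lambda(x)\|_* .
\end{equation}
The merit function $u$, see \cite{TFY}, is nonnegative and vanishes exactly at the weak Pareto points. Since $\hat h\le u$, every upper bound for $u$ is also one for $\hat h$. Moreover,
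\begin{equation}\label{eq:ulam}
u(x)\le F_\lambda(x)-\min_\X F_\lambda,\qquad\lambda\in\Delta .
\end{equation}
By the minimax theorem, $\omega$ is the function $|\tilde\theta|$ of \cite{GGM}.

The set $\X$ is \emph{$(\alpha,q)$-uniformly convex}, where $\alpha>0$ and $q\ge2$, if it contains $x+\gamma(y-x)+\gamma(1-\gamma)\frac\alpha2\|y-x\|^qz$ whenever $x,y\in\X$, $\gamma\in[0,1]$ and $\|z\|\le1$. It is a \emph{strictly convex body} if it has interior points and, for each $\nu\in\Sp$, the function $\inner\nu\cdot$ has a unique maximizer $P(\nu)$ on $\X$. The map $P$ is then continuous. Every uniformly convex set with more than one point is a strictly convex body.

\emph{Definable} means definable in a fixed o-minimal structure on the real field. Semialgebraic sets form such a structure. The $\ell_q$ and Schatten-$q$ balls, for every real $q>1$, are definable in the o-minimal structure generated by the exponential function \cite{Wil}. We use the following facts from \cite{vdD}.
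\begin{itemize}
\item[(D1)] Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
\item[(D2)] Given finitely many definable sets and maps, the ambient space has a finite decomposition into $C^2$ cells, compatible with the sets, on which the maps are $C^2$. Each cell is a submanifold, definably $C^2$-diffeomorphic to an open subset of some $\R^k$. In the plane, an open cell meets a vertical line in an open interval or not at all, and all but finitely many vertical lines meet each other cell in at most one point.
\item[(D3)] Definable maps do not increase dimension. If a definable map has an image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$.
\end{itemize}

We call $(x,\nu,e)\in\X\times\Sp\times\Sp$ a \emph{flat triple} if there are points $x_i\in\X$, vectors $\nu_i\in\Sp$, and maximizers $p_i\ne x_i$ of $\inner{\nu_i}\cdot$ on $\X$ such that
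\begin{equation}\label{def:flat}
x_i\to x,\qquad\nu_i\to\nu,\qquad\frac{p_i-x_i}{|p_i-x_i|}\to e,\qquad\frac{\inner{\nu_i}{p_i-x_i}}{|p_i-x_i|^2}\to0 .
\end{equation}
The flat triples form a compact set. Because $\X$ is bounded, \eqref{def:flat} implies that $\inner\nu e=0$ and that $x$ maximizes $\inner\nu\cdot$ on $\X$. Our first lemma locates the flat triples of an $\ell_q$-ball. We write $p^{[q-1]}$ for the vector with entries $\operatorname{sign}(p_l)|p_l|^{q-1}$.

\begin{lemma}\label{lem:lq}
Let $\X$ be the unit $\ell_q$-ball, $q>2$. There is $c_q>0$, depending only on $q$, such that for $\nu\in\Sp$, $p=P(\nu)$ and $x\in\X$,
\[
\inner\nu{p-x}\ge c_q\sum_{l=1}^n(|x_l|+|p_l|)^{q-2}(p_l-x_l)^2 .
\]
In particular, $x$ and $e$ have disjoint supports in every flat triple $(x,\nu,e)$.
\end{lemma}
\begin{proof}
For real $a,b$, Taylor's formula gives
\[
|a|^q-|b|^q+q\,b^{[q-1]}(b-a)=q(q-1)(a-b)^2\int_0^1(1-t)|b+t(a-b)|^{q-2}\,dt .
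\]
The integral is continuous, positive for $(a,b)\neq0$ and homogeneous of degree $q-2$. It is therefore at least a positive multiple of $(|a|+|b|)^{q-2}$. Take $(a,b)=(x_l,p_l)$, sum over $l$ and use $\|x\|_q\le1=\|p\|_q$. This proves the inequality with $p^{[q-1]}$ in place of $\nu$. Finally, $\nu=p^{[q-1]}/|p^{[q-1]}|$ and $|p^{[q-1]}|\le1$.
\end{proof}

In the next two lemmas $\X$ is a definable strictly convex body. Then $x=P(\nu)$ and $|p_i-x_i|\to0$ in \eqref{def:flat}, and
\[
\Fl:=\{(\nu,e):(P(\nu),\nu,e)\text{ is a flat triple}\}
\]
is definable by (D1). The following orthogonality relation is the geometric core of the paper.

\begin{lemma}\label{lem:orth}
Every definable $C^1$ curve $t\mapsto(\nu(t),e(t))$ in $\Fl$ satisfies $\inner{\nu'(t)}{e(t)}=0$.
\end{lemma}
\begin{proof}
Suppose not. After restricting to a bounded open interval $I$, and reversing the orientation if necessary, we may assume that $\nu'$ is bounded and that, for some $\delta>0$,
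\begin{equation}\label{eq:neg}
\inner{\nu'(t')}{e(t)}\le-2\delta,\qquad t,t'\in I .
\end{equation}
By (D1) there are $\nu_\epsilon(t)\in\Sp$ and $x_\epsilon(t)\in\X$, definable in $(\epsilon,t)\in(0,1)\times I$, such that $p_\epsilon:=P\circ\nu_\epsilon$, $r_\epsilon:=|p_\epsilon-x_\epsilon|$ and $e_\epsilon:=(p_\epsilon-x_\epsilon)/r_\epsilon$ satisfy
\begin{equation}\label{eq:sel}
0<r_\epsilon\le\epsilon,\qquad|\nu_\epsilon-\nu|\le\epsilon,\qquad|e_\epsilon-e|\le\epsilon,\qquad\inner{\nu_\epsilon}{p_\epsilon-x_\epsilon}\le\epsilon r_\epsilon^2 .
\end{equation}

We first bound derivatives uniformly in $\epsilon$. Apply (D2) to the coordinates of $\nu_\epsilon-\nu$ and $p_\epsilon$, and then to the signs of their second derivatives in $t$. There are finitely many cells. Hence there is $\ell>0$ such that, for every small $\epsilon$, each of these coordinates is $C^2$ with monotone derivative on a common open interval $I_\epsilon\subset I$ of length $3\ell$. On the middle third of $I_\epsilon$, a monotone derivative lies between the backward and forward difference quotients with step $\ell$. Since $|\nu_\epsilon-\nu|\le\epsilon$ and $p_\epsilon\in\X$, there is $K>0$, independent of $\epsilon$, such that on this middle third
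\begin{equation}\label{eq:der}
|\nu_\epsilon'-\nu'|\le K\epsilon,\qquad|\nu_\epsilon'|\le K,\qquad|p_\epsilon'|\le K .
\end{equation}

Let $t_0$ be the midpoint of $I_\epsilon$, and set $r:=r_\epsilon(t_0)$, $\eta:=\delta/K^2$ and $t_1:=t_0+\eta r$. For small $\epsilon$, the point $t_1$ lies in the middle third. Write $\nu^i=\nu_\epsilon(t_i)$, $p^i=p_\epsilon(t_i)$ and $x=x_\epsilon(t_0)$. Then
\[
\inner{\nu^1-\nu^0}{x-p^0}=\inner{\nu^1}{x-p^1}+\inner{\nu^0}{p^1-p^0}+\inner{\nu^1-\nu^0}{p^1-p^0}+\inner{\nu^0}{p^0-x}.
\]
The first two terms on the right are nonpositive because $p^i=P(\nu^i)$. By \eqref{eq:sel} and \eqref{eq:der}, the right side is thus at most $(K^2\eta^2+\epsilon)r^2=(\delta\eta+\epsilon)r^2$. By \eqref{eq:neg}--\eqref{eq:der}, the left side equals
\[
-r\int_{t_0}^{t_1}\inner{\nu_\epsilon'(t)}{e_\epsilon(t_0)}\,dt\ \ge\ \eta r^2(2\delta-2K\epsilon).
\]
Dividing by $r^2$ and letting $\epsilon\to0$ gives $2\delta\eta\le\delta\eta$, a contradiction.
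\end{proof}

The usual dimension argument for conormal sets now applies.

\begin{lemma}\label{lem:dim}
$\dim\Fl\le n-2$.
\end{lemma}
\begin{proof}
Consider a cell of $\Fl$ of dimension $k$, and let $\ell$ be the maximal rank of the projection $(\nu,e)\mapsto\nu$ on it. By the constant rank theorem, the projection restricts to a submersion from an open piece $M$ of the cell onto an $\ell$-dimensional submanifold $Q\subset\Sp$. By (D2), every tangent vector of $M$ is the velocity of a definable $C^1$ curve. Lemma~\ref{lem:orth} therefore gives $e\perp T_\nu Q$ for all $(\nu,e)\in M$. Also $e\perp\nu$. So each fiber, a manifold of dimension $k-\ell$, lies in a sphere of dimension $n-\ell-2$.
\end{proof}

\section{The M-FW algorithm and basic estimates}\label{sec:alg}

We analyze the algorithm in the form used in \cite{GGM}. For $x\in\X$ let
\begin{equation}\label{sub}
\theta^{FW}(x):=\min_{y\in\X}\max_{j\in\J}\inner{\nabla F_j(x)}{y-x},\qquad g(x):=-\theta^{FW}(x)\ge0 .
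\end{equation}
An \emph{M-FW direction} at $x$ is a vector $d=p-x$, where $p$ is any minimizer in \eqref{sub}. Convexity and the minimax theorem give $u\le g\le D\omega$.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf M-FW algorithm.} Choose $x^0\in\X$. For $k=0,1,\dots$:
\begin{itemize}
\item[(1)] Find an M-FW direction $d^k$ at $x^k$. If $g(x^k)=0$, stop.
\item[(2)] Set $\gamma_k:=\min\{1,\,g(x^k)/(L\|d^k\|^2)\}$ and $x^{k+1}:=x^k+\gamma_kd^k$.
\end{itemize}
\end{minipage}}\medskip

The algorithm stops exactly at weak Pareto points, so we only consider infinite sequences. We write $u_k:=u(x^k)>0$, $g_k:=g(x^k)$ and $\theta^k_{best}:=\min_{\lfloor k/2\rfloor\le i\le k}g_i$. The first lemma transfers the descent estimate \cite[Lemma 2]{GGM} to $u$.

\begin{lemma}\label{lem:desc}
Each sequence $(F_j(x^k))$ is decreasing, and
\begin{equation}\label{eq:desc}
2(u_k-u_{k+1})\ge\gamma_kg_k\ge\min\Big\{g_k,\frac{g_k^2}{LD^2}\Big\},\qquad L\|x^{k+1}-x^k\|^2\le2(u_k-u_{k+1}).
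\end{equation}
In particular, $u_{k+1}\le(1-\gamma_k/2)u_k$ and $u_k\to0$.
\end{lemma}
\begin{proof}
Since $L\gamma_k\|d^k\|^2\le g_k$, we have $L\|x^{k+1}-x^k\|^2\le\gamma_kg_k$, and (A1) gives $F_j(x^{k+1})\le F_j(x^k)-\gamma_kg_k/2$ for all $j$. Inserting this in \eqref{def:u} and using $\|d^k\|\le D$ yields \eqref{eq:desc}. The last claims follow from $g_k\ge u_k$.
\end{proof}

We say that the method \emph{converges linearly} if $u_{k+1}\le\rho u_k$ for some $\rho<1$ and all large $k$. By \eqref{eq:desc}, the whole sequence then converges to a weak Pareto point $x^*$, and $\|x^k-x^*\|$, $g_k$ and \emph{all} the differences $F_j(x^k)-F_j(x^*)$ tend to zero $R$-linearly.

Next we record the optimality conditions of the subproblem.

\begin{lemma}\label{lem:mult}
Let $d=p-x$ be an M-FW direction at $x$. There is $\lambda\in\Delta$ such that, with $v:=-\nabla F_\lambda(x)$, the point $p$ maximizes $\inner v\cdot$ on $\X$ and
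\[
\inner vd=g(x),\qquad\|v\|_*\ge\omega(x),\qquad\inner{\nabla F_j(x)}d=-g(x)\quad\text{whenever }\lambda_j>0 .
\]
\end{lemma}
\begin{proof}
By the minimax theorem, $p$ can be completed to a saddle point $(p,\lambda)$ of the function $(y,\lambda)\mapsto\inner{\nabla F_\lambda(x)}{y-x}$ on $\X\times\Delta$. The claims follow from the saddle point conditions and \eqref{def:u}.
\end{proof}

Our rates come from a \emph{scaling inequality} with exponent $s\ge2$ and constant $\kappa>0$:
\begin{equation}\tag{S$_s$}
g(x)\ge\kappa\,\omega(x)\|d\|^s\quad\text{for every M-FW direction $d$ at $x$.}
\end{equation}
We say that $F$ is \emph{transversal at} $x\in\X$ if there is no flat triple $(x,\nu,e)$ for which the system
\begin{equation}\label{eq:bad}
\nabla F_\lambda(x)=-\tau\nu,\qquad\lambda_j\inner{\nabla F_j(x)}e=0\quad(j\in\J)
\end{equation}
has a solution $\lambda\in\Delta$, $\tau\ge0$. This is a restriction only at weak Pareto points on $\partial\X$. Part (a) below is from \cite[Lemma 7]{GGM}. Part (b) uses the last property in Lemma~\ref{lem:mult} to lower the exponent.

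\begin{lemma}\label{lem:scal}
(a) If $\X$ is $(\alpha,q)$-uniformly convex, then {\rm(S$_q$)} holds on $\X$ with $\kappa=\alpha/4$.

(b) If $F$ is transversal at every point of a compact set $Z\subset\X$, then {\rm(S$_2$)} holds, for some $\kappa>0$, on a neighborhood of $Z$ in $\X$.
\end{lemma}
\begin{proof}
(a) The points $x+\frac12d+\frac\alpha8\|d\|^qz$ with $\|z\|\le1$ are feasible. With $v$ from Lemma~\ref{lem:mult}, this gives $\frac12g(x)+\frac\alpha8\|d\|^q\|v\|_*\le g(x)$.

(b) Otherwise there are $x_i\in\X$ with $\dist(x_i,Z)\to0$ and M-FW directions $d_i$ such that $g(x_i)<\omega(x_i)\|d_i\|^2/i$. Take $\lambda^i$ and $v_i$ from Lemma~\ref{lem:mult}. Both $d_i$ and $v_i$ are nonzero. Along a subsequence,
\[
x_i\to x\in Z,\quad\lambda^i\to\lambda,\quad|v_i|\to\tau,\quad\nu_i:=v_i/|v_i|\to\nu,\quad d_i/|d_i|\to e .
\]
By equivalence of norms, $\inner{\nu_i}{d_i}/|d_i|^2=g(x_i)/(|v_i||d_i|^2)\to0$. Hence $(x,\nu,e)$ is flat, and $\nabla F_\lambda(x)=-\tau\nu$. If $\lambda_j>0$, then $\lambda_j^i>0$ for large $i$, so $\inner{\nabla F_j(x)}e=-\lim g(x_i)/|d_i|=0$. Thus \eqref{eq:bad} holds, a contradiction.
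\end{proof}

When $\omega$ is not bounded away from zero, we compare it with $u$ under one of the following assumptions.

\medskip\noindent{\bf(A2)} For some $\mu>0$, $F_j(y)\ge F_j(x)+\inner{\nabla F_j(x)}{y-x}+\frac\mu2\|y-x\|^2$ for all $j\in\J$ and $x,y\in\X$.

\noindent{\bf(A3)} The set $V$ is convex, and every $F_j$ is convex and of class $C^{m+1}$ on $V$.\medskip

Passing from $F$ to $F^C$ preserves (A1), (A2) and (A3), with the same constants.

\begin{lemma}\label{lem:PL}
Under (A2),
\begin{equation}\label{PL}
\omega(x)^2\ge2\mu\,u(x),\qquad x\in\X .
\end{equation}
Under (A3), for almost every $C$, the objective $F^C$ satisfies \eqref{PL} with some $\mu=\mu(C)>0$.
\end{lemma}
\begin{proof}
Under (A2), the right side of \eqref{eq:ulam} is at most $\|\nabla F_\lambda(x)\|_*^2/(2\mu)$, which gives \eqref{PL}.

Assume (A3). For $\emptyset\ne J\subset\J$, let $\Delta_J$ be the set of $\lambda\in\Delta$ with support $J$. The map $(x,\lambda,C)\mapsto\nabla F_\lambda(x)+C^T\lambda$ is a $C^m$ submersion on $V\times\Delta_J\times\R^{m\times n}$. Its zero set is thus a $C^m$ manifold of dimension $mn+|J|-1$. Since $m>|J|-1$, Sard's theorem \cite[Chapter 3]{Hir} applies to the projection of this manifold onto $C$. Consequently, for almost every $C$ and all $J$, the map $(x,\lambda)\mapsto\nabla F^C_\lambda(x)$ on $V\times\Delta_J$ has a surjective derivative at each of its zeros. Fix such a $C$ and write $F$ for $F^C$.

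If \eqref{PL} fails for every $\mu$, there are $x_i\in\X$ and $\lambda^i\in\Delta$ such that $v_i:=\nabla F_{\lambda^i}(x_i)$ satisfies $|v_i|^2<u(x_i)/i$. We may assume $(x_i,\lambda^i)\to(x,\lambda)$, so that $\nabla F_\lambda(x)=0$. Let $J$ be the support of $\lambda$. Choose an $n$-dimensional subspace $W$ of the tangent space of $V\times\Delta_J$ on which the above derivative at $(x,\lambda)$ is invertible. The implicit function theorem, with $(x_i,\lambda^i)$ as parameter, gives for large $i$ a pair $(y_i,\xi^i)\in W$ with
\[
\nabla F_{\lambda^i+\xi^i}(x_i+y_i)=0,\qquad|y_i|+|\xi^i|=\Oh(|v_i|).
\]
The vector $\xi^i$ has zero sum and is supported in $J$, so $\lambda^i+\xi^i\in\Delta$ for large $i$. Hence $x_i+y_i$ minimizes the convex function $F_{\lambda^i+\xi^i}$ on $V$. By \eqref{eq:ulam} and Taylor's formula, $u(x_i)=\Oh(|y_i|^2)=\Oh(|v_i|^2)$, a contradiction.
\end{proof}

The last lemma converts these inequalities into rates. Its recursion for $u_k$ follows the pattern of \cite{GH,KdP,GGM}.

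\begin{lemma}\label{lem:rate}
Suppose that {\rm(S$_s$)} holds on $\X$ and that $\omega(x^k)\ge c\,u_k^\beta$ for all $k$, where $c>0$ and $\beta\in\{0,\frac12\}$. Set
\[
\varrho:=1-\frac{2(1-\beta)}s,\qquad\bar g:=\max_\X g,\qquad b:=\min\Big\{\bar g^{-\varrho},\frac{(\kappa c)^{2/s}}L\Big\}.
\]
If $\varrho=0$, then $u_{k+1}\le(1-b/2)u_k$ for all $k$. If $\varrho>0$, then $(x^k)$ converges to a weak Pareto point $x^*$, and for $k\ge1$,
\[
u_k\le\Big(\frac2{\varrho bk}\Big)^{1/\varrho},\qquad\theta^k_{best}=\Oh(k^{-1/\varrho}),\qquad\|x^k-x^*\|=\Oh\big(k^{-(1-\varrho)/(2\varrho)}\big).
\]
Under (A2) we also have $\|x^k-x^*\|^2\le8u_k/\mu$.
\end{lemma}
\begin{proof}
By (S$_s$), $\|d^k\|^2\le(g_k/(\kappa cu_k^\beta))^{2/s}$. Since $u_k\le g_k\le\bar g$, it follows that
\begin{equation}\label{eq:gam}
\gamma_k\ge b\,g_k^{1-2/s}u_k^{2\beta/s}\ge b\,u_k^\varrho .
\end{equation}
Thus $u_{k+1}\le u_k-\frac b2u_k^{1+\varrho}$, which settles the case $\varrho=0$. If $\varrho>0$, convexity of $t\mapsto t^{-\varrho}$ gives $u_{k+1}^{-\varrho}\ge u_k^{-\varrho}+\varrho b/2$, and the bound on $u_k$ follows.

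Let $a:=1-2\beta/s$, so that $a+\varrho=2-2/s$. Concavity of $t\mapsto t^a$, together with \eqref{eq:desc} and \eqref{eq:gam}, gives
\[
u_i^a-u_{i+1}^a\ge a\,u_i^{a-1}(u_i-u_{i+1})\ge\tfrac{ab}2\,g_i^{a+\varrho}.
\]
Summing over $\lfloor k/2\rfloor\le i\le k$ yields $(\theta^k_{best})^{a+\varrho}=\Oh(k^{-1-a/\varrho})$, as claimed.

By \eqref{eq:desc} and the Cauchy--Schwarz inequality,
\[
\sum_{i=k}^{2k-1}\|x^{i+1}-x^i\|\le\sqrt{2ku_k/L}=\Oh\big(k^{-(1-\varrho)/(2\varrho)}\big).
\]
Since $\varrho<1$, we may sum these bounds over the blocks starting at $k,2k,4k,\dots$. This proves that $(x^k)$ converges at the stated rate, and $u(x^*)=0$ by continuity.

Finally, assume (A2). Since $F_j(x^*)\le F_j(x^k)$, the midpoint $y$ of $x^k$ and $x^*$ satisfies $F_j(y)\le F_j(x^k)-\frac\mu8\|x^k-x^*\|^2$ for all $j$. The last claim follows from \eqref{def:u}.
\end{proof}

\section{Convergence rates for the M-FW algorithm}\label{sec:main}

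We begin with what holds for every instance under the assumptions of \cite{GGM}.

\begin{theorem}\label{thm:all}
Let $\X$ be $(\alpha,q)$-uniformly convex. In both cases below, $(x^k)$ converges to a weak Pareto point $x^*$.

(a) Let $\inf_k\omega(x^k)>0$. If $q=2$, the convergence is linear. If $q>2$, then $u_k$ and $\theta^k_{best}$ are $\Oh(k^{-q/(q-2)})$, and $\|x^k-x^*\|=\Oh(k^{-1/(q-2)})$.

(b) Under (A2), $u_k$, $\theta^k_{best}$ and $\|x^k-x^*\|^2$ are $\Oh(k^{-q/(q-1)})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scal}(a), we may apply Lemma~\ref{lem:rate} with $s=q$. Take $\beta=0$ in (a). In (b), use \eqref{PL} and take $\beta=1/2$.
\end{proof}

\begin{remark}
The exponents obtained for $\theta^k_{best}$ in \cite{GGM} are $\frac{q-1}{q-2}$ in case (a) and $\frac{2q-1}{2(q-1)}$ in case (b), both smaller than ours. For the iterates, \cite{GGM} has half of our exponent in case (b) and no rate in case (a). Related scalar bounds on duality gaps are in \cite{Pena,Zhao}.
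\end{remark}

We now come to the main result. In it, $u$, $g$, $\omega$ and the iterates refer to $F^C$.

\begin{theorem}\label{thm:main}
Let $\X$ be a definable strictly convex body and let $F$ satisfy (A1). There is a closed set $E\subset\R^{m\times n}$ of Hausdorff dimension at most $mn-1$ such that, for each $C\notin E$, the objective $F^C$ satisfies {\rm(S$_2$)} on $\X$ with some $\kappa>0$. For such $C$ and every $x^0\in\X$, the following statements hold.

(a) If $c:=\inf_k\omega(x^k)>0$, then
\[
u_{k+1}\le\Big(1-\min\Big\{\frac12,\frac{\kappa c}{2L}\Big\}\Big)u_k,\qquad k\ge0 .
\]

(b) Assume (A2), or assume (A3) and exclude a further null set of matrices $C$. Then, with $\mu$ from \eqref{PL},
\[
u_k\le\max\Big\{16\bar g,\frac{8L^2}{\kappa^2\mu}\Big\}\frac1{k^2}\quad(k\ge1),\qquad\theta^k_{best}=\Oh(k^{-2}),
\]
and $(x^k)$ converges to a weak Pareto point $x^*$. The convergence is linear unless both $x^*\in\partial\X$ and $\omega(x^*)=0$. Under (A2), $\|x^k-x^*\|=\Oh(1/k)$ in all cases.
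\end{theorem}
\begin{proof}
Let $E$ be the set of $C$ for which $F^C$ fails to be transversal at some point of $\X$. It is closed, because $\Delta$ and the set of flat triples are compact and $\tau=|\nabla F^C_\lambda(x)|$ in \eqref{eq:bad}.

For $\emptyset\ne J\subset\J$, let $B_J$ be the set of tuples $(\nu,e,\tau,\lambda,G)$ such that $(\nu,e)\in\Fl$, $\tau\ge0$, $\lambda\in\Delta$ has support $J$, and the rows $G_j$ of $G\in\R^{m\times n}$ satisfy
\[
\sum_{j\in J}\lambda_jG_j=-\tau\nu,\qquad\inner{G_j}e=0\quad(j\in J).
\]
This set is definable and does not depend on $F$. By Lemma~\ref{lem:dim}, the tuple $(\nu,e,\tau,\lambda)$ ranges over a set of dimension at most $(n-2)+1+(|J|-1)$. Fix this tuple and an index $j_0\in J$. The rows with $j\in J\setminus\{j_0\}$ lie in $e^\perp$, the row $j_0$ is determined by them, and the other rows are free. By (D3),
\[
\dim B_J\le(n-2+|J|)+(|J|-1)(n-1)+(m-|J|)n=mn-1 .
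\]
Let $B\subset\X\times\R^{m\times n}$ be the image of $\bigcup_JB_J$ under the definable map $(\nu,e,\tau,\lambda,G)\mapsto(P(\nu),G)$. By (D2) and (D3), $B$ is a finite union of submanifolds of dimension at most $mn-1$. The Jacobian of $F^C$ is $F'(x)+C$, so
\[
E=\{G-F'(x):(x,G)\in B\}.
\]
As $F'$ is Lipschitz on $\X$, the set $E$ has Hausdorff dimension at most $mn-1$.

For $C\notin E$, Lemma~\ref{lem:scal}(b) with $Z=\X$ gives (S$_2$). Statement (a) is Lemma~\ref{lem:rate} with $s=2$ and $\beta=0$. The bounds in (b), and the convergence of $(x^k)$, follow from Lemmas~\ref{lem:PL} and~\ref{lem:rate} with $s=2$, $\beta=1/2$ and $c=\sqrt{2\mu}$.

It remains to prove the claim on linear convergence in (b). If $\omega(x^*)>0$, then (a) applies, since $\omega$ is continuous and $\omega(x^k)\ge g_k/D>0$ for every $k$. If $x^*$ is an interior point, there is $r>0$ such that $\X$ contains the ball of radius $r$ around $x^k$ for all large $k$. Then $g_k\ge r\omega(x^k)\ge r\sqrt{2\mu u_k}$, and \eqref{eq:desc} gives $2(u_k-u_{k+1})\ge\min\{1,2\mu r^2/(LD^2)\}u_k$.
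\end{proof}

\begin{remark}
(i) Only $\X$ has to be definable, not $F$. The exceptional sets and the constants $\kappa$ and $\mu$ do not depend on $x^0$. If $\X$ contains no unconstrained weak Pareto point, then (a) holds with $\min_\X\omega$ in place of $c$ for all starting points.

(ii) The matrix $C$ describes the instance and is not part of the algorithm. For example, if $F_j(x)=\frac12|A_jx-b_j|^2$ with injective $A_j$, the conclusions hold for almost every $(b_1,\dots,b_m)$.

(iii) On the $\ell_q$-ball with $q>2$, Lemma~\ref{lem:lq} gives an explicit test. The objective $F$ is transversal at $x\in\partial\X$ if, whenever $x$ minimizes $F_\lambda$ on $\X$, the submatrix of $F'(x)$ with rows $\{j:\lambda_j>0\}$ and columns $\{l:x_l=0\}$ has linearly independent columns.
\end{remark}

The constant $\kappa$ in Theorem~\ref{thm:main} comes from compactness. On $\ell_q$-balls the dimension count can be made quantitative.

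\begin{theorem}\label{thm:smoothed}
Let $\X$ be the unit $\ell_q$-ball, $q>2$, and let (A1) and (A2) hold with $\|\cdot\|=|\cdot|$. Let $C$ have independent Gaussian entries with mean $0$ and variance $\sigma^2>0$, and let
\[
N\ge\max\Big\{n,\ \frac L\sigma,\ \frac\sigma\mu,\ \frac1\sigma\max_{j\in\J,\,x\in\X}|\nabla F_j(x)|\Big\}.
\]
There is an exponent $a$, depending only on $m$ and $q$, such that with probability at least $1-1/N$ the objective $F^C$ satisfies {\rm(S$_2$)} on $\X$ with $\kappa=N^{-a}$. On this event, statements (a) and (b) of Theorem~\ref{thm:main} hold with this $\kappa$ for all starting points.
\end{theorem}
\begin{proof}
Dividing $F^C$ by $\sigma$ does not affect (S$_2$), so let $\sigma=1$. We write $A\lesssim B$ if $A\le N^bB$ for some $b$ depending only on $m$ and $q$. Since $N\ge2$, this absorbs all constants depending on $m$ and $q$. By Markov's inequality, with probability at least $1-1/(2N)$ the Frobenius norm of $C$ is at most $R:=\sqrt{2mnN}$. In that case the gradients of $F^C$ have norm $\lesssim1$ on $\X$. Let $\eta\in(0,1)$ be a small parameter, to be fixed at the end as a negative power of $N$.

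\emph{Step 1: consequences of a failure.} Suppose that $C$ has norm at most $R$ and that $g(x)<\eta^q\omega(x)|d|^2$ for some M-FW direction $d=p-x$. Take $\lambda$ and $v$ from Lemma~\ref{lem:mult}, let $J$ be the support of $\lambda$, and put $e:=d/|d|$. Lemmas~\ref{lem:lq} and~\ref{lem:mult} give
\begin{equation}\label{eq:fail}
\sum_l(|x_l|+|p_l|)^{q-2}e_l^2\lesssim\eta^q,\qquad|\inner{\nabla F_j^C(x)}e|\lesssim\eta\quad(j\in J).
\end{equation}
Some index $l$ has $|e_l|\ge n^{-1/2}$, and then $|x_l|+|p_l|\ge n^{-1/2}|d|$. Hence $|d|\lesssim\eta^{q/(q-2)}\le\eta$. With $I:=\{l:|p_l|\le\eta\}$, we also get $\sum_{l\notin I}e_l^2\lesssim\eta^2$. So, if $\eta$ is a sufficiently negative power of $N$, the set $I$ is nonempty and $e$ is within distance $\lesssim\eta$ of the unit sphere of $\R^I$.

For each $J$, fix in advance an $\eta$-net of the simplex $\Delta\cap\R^J$ with $\lesssim\eta^{1-|J|}$ points. For each nonempty $I$ with $|I|\le m$, fix an $\eta$-net of the unit sphere of $\R^I$ with $\lesssim\eta^{1-|I|}$ points. Let $\bar\lambda$ be a net point with $|\bar\lambda-\lambda|\le\eta$, and let $z$ minimize $F^C_{\bar\lambda}$ on $\X$. Strong convexity, the optimality of $z$ and $\inner v{p-z}\ge0$ give
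\[
\mu|p-z|^2\le\inner{\nabla F^C_{\bar\lambda}(p)-\nabla F^C_\lambda(x)}{p-z}\lesssim\eta|p-z| .
\]
Thus $z$ is within distance $\lesssim\eta$ of both $p$ and $x$. If $|I|\ge|J|$, replace $I$ by a subset of size $|J|$. By \eqref{eq:fail}, there is a deterministic $\bar\eta\lesssim\eta$ such that one of the following holds:
\begin{itemize}
\item[(E1)] $|I|=|J|$ and $|z_I|\le\bar\eta$;
\item[(E2)] $1\le|I|<|J|$, $|z_I|\le\bar\eta$, and $|(F'(z)+C)_J\,\bar e|\le\bar\eta$ for a net point $\bar e$ of the sphere of $\R^I$.
\end{itemize}
Here the subscripts select coordinates and rows.

\emph{Step 2: probabilities.} Fix $I$, $J$ and $\bar\lambda$. The point $z$ depends only on $\xi:=C^T\bar\lambda$, whose entries are independent Gaussians with variance at least $1/m$. Let $\Xi$ be the set of $\xi$ with $|\xi|\le R$ and $|z_I|\le\bar\eta$. For $\xi\in\Xi$, the optimality condition reads $\nabla F_{\bar\lambda}(z)+\xi+\tau z^{[q-1]}=0$ with $0\le\tau\lesssim1$. Hence $|(\nabla F_{\bar\lambda}(z)+\xi)_I|\lesssim\eta$. If $\xi,\xi'\in\Xi$ agree outside $I$ and have minimizers $z,z'$, it follows that
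\[
|\xi-\xi'|\lesssim\eta+|z-z'|,\qquad\mu|z-z'|^2\le\inner{\xi'-\xi}{z-z'}\le2\bar\eta|\xi-\xi'| .
\]
Together these give $|\xi-\xi'|\lesssim\eta$. By Fubini's theorem, $\Pr(\xi\in\Xi)\lesssim\eta^{|I|}$.

For fixed $\bar e$, the projection of $C_J\bar e$ onto $\bar\lambda^\perp\subset\R^J$ is a standard Gaussian vector of dimension $|J|-1$, independent of $\xi$. So, conditionally on $\xi$, the last inequality in (E2) has probability $\lesssim\eta^{|J|-1}$.

Summing over the nets, (E1) contributes $\lesssim\eta^{1-|J|}\eta^{|J|}=\eta$, and (E2) contributes
\[
\lesssim\eta^{1-|J|}\,\eta^{1-|I|}\,\eta^{|I|}\,\eta^{|J|-1}=\eta .
\]
There are at most $2^m(n+1)^m\lesssim1$ pairs $(I,J)$. Taking $\eta=N^{-b}$ with $b=b(m,q)$ large makes the total at most $1/(2N)$. This proves (S$_2$) with $a=qb$. The rates follow from (S$_2$) as in Theorem~\ref{thm:main}.
\end{proof}

Our last theorem needs transversality at one point only, and neither strict convexity nor definability.

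\begin{theorem}\label{thm:local}
Let $\X$ be any compact convex set. If $(x^k)$ has a limit point $x^*$ at which $F$ is transversal and $\omega(x^*)>0$, then the method converges linearly to $x^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scal}(b) with $Z=\{x^*\}$, there are $r>0$ and $b\in(0,1]$ such that $\gamma_k\ge b$ whenever $\|x^k-x^*\|\le2r$. Since $u_k\to0$, there is $k_0$ with
\[
\|x^{k_0}-x^*\|\le r,\qquad\sqrt{2u_{k_0}/L}\,\sum_{i\ge0}(1-b/2)^{i/2}\le r .
\]
Suppose that $x^{k_0},\dots,x^k$ lie within distance $2r$ of $x^*$. Then $u_i\le(1-b/2)^{i-k_0}u_{k_0}$ for $k_0\le i\le k$, and \eqref{eq:desc} gives $\|x^{k+1}-x^{k_0}\|\le r$. By induction, $\gamma_k\ge b$ for all $k\ge k_0$.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

In this section the norm is Euclidean and $F_j(x)=\frac12|x-b_j|^2$, so $L=\mu=1$. Adding linear terms amounts to moving the points $b_j$.

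First let $\X$ be the unit $\ell_q$-ball in $\R^2$ with $q>2$, and take $b_1=(2,1)$ and $b_2=(2,-1)$. The point $(1,0)$, where the curvature of $\partial\X$ vanishes, minimizes $F_1+F_2$. It stays Pareto optimal under all small changes of the $b_j$, because the segment $[b_1,b_2]$ still crosses the horizontal axis. By Lemma~\ref{lem:lq}, in a flat triple $x$ is a unit vector on one coordinate axis and $e$ is a unit vector on the other. Then $\inner{\nabla F_j(x)}e=-\inner{b_j}e\ne0$, so $F$ is transversal everywhere. Since $\omega\ge1$, M-FW converges linearly from every starting point.

The average of these two objectives behaves differently. The next proof adapts the slow-curve method that Halbey, Roux and Pokutta \cite{H2} used for a vanishing gradient.

\begin{proposition}\label{prop:slow}
Let $\X$ be the unit $\ell_q$-ball in $\R^2$, $q>3$, and let $b_1=\dots=b_m=(2,0)$. There are $x^0\in\X$ and $c>0$ such that $\hat h(x^k)\ge c\,k^{-q/(q-2)}$ for all $k\ge1$.
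\end{proposition}
\begin{proof}
Let $q':=q/(q-1)$. Write $x=(1-\delta,y)$ with $|y|=w\delta^{1/q'}$, and assume $y>0$ by symmetry. The solution of \eqref{sub} is the multiple of $((1+\delta)^{q'-1},-y^{q'-1})$ with unit $\ell_q$-norm and positive first entry. As $\delta\downarrow0$, uniformly for $w$ in compact subsets of $(0,1)$,
\[
d_1\sim\delta\Big(1-\frac{w^{q'}}q\Big),\qquad d_2\sim-w^{q'-1}\delta^{1/q},\qquad g(x)=(1+\delta)d_1-yd_2\sim\delta\Big(1+\frac{w^{q'}}{q'}\Big).
\]
Hence the stepsize $\gamma\sim g(x)/d_2^2$ has order $\delta^{1-2/q}$. For the next iterate, $\delta_+=\delta-\gamma d_1$ and $y_+=y+\gamma d_2$. Therefore
\[
0<\delta-\delta_+=\Oh(\delta^{2-2/q}),\qquad w_+=T(w)+o(1),\qquad T(w):=w^{1-q'}-w/q .
\]
The map $T$ has the fixed point $\bar w=(q/(q+1))^{1/q'}$, and $|T'(\bar w)|=2/(q-1)<1$. So $T$ maps a small compact interval around $\bar w$ into its interior. Take $w_0=\bar w$ and $\delta_0$ small. Then $x^0\in\X$ and all $w_k$ stay in this interval. Consequently $\delta_k^{-(q-2)/q}$ has bounded increments. The claim follows because $x^*=(1,0)$ and $\hat h(x^k)\ge\delta_k$.
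\end{proof}

Thus the exceptional set cannot be removed from Theorem~\ref{thm:main}(a). The same is true for part (b): for $b_j=(1,0)$ and $q\ge3$, there is a trajectory with error of exact order $k^{-q/(q-1)}$ \cite[Theorem 4]{H2}.

Finally, we show that discarding more null sets cannot improve the exponent $2$. The scalar lower bound on a disc that we need is due to Halbey et al.\ \cite{H1}; see also the discussion in \cite{Pok}. We include a short proof of it.

\begin{proposition}\label{prop:sharp}
Let $\X$ be the Euclidean unit ball and $2\le m<n$. Let $b_1,\dots,b_m$ be linearly independent with $|b_1|<1<|b_2|$, which is an open condition. There are $x^0\in\X$ and $c>0$ such that $\hat h(x^k)\ge c/k^2$ for all $k\ge1$.
\end{proposition}
\begin{proof}
There is a convex combination $z$ of the $b_j$ with positive weights and $|z|=1$. Let $U:=\operatorname{span}\{z-b_j:j\in\J\}$ and $H:=z+U^\perp$. Linear independence gives $z\notin U$. Hence $H$ meets the interior of $\X$, and $\X\cap H$ is a ball of dimension $n-m+1\ge2$ with $z$ on its relative boundary. For $x\in\X\cap H$ and $y\in\X$,
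\[
\max_j\inner{\nabla F_j(x)}{y-x}=\inner{x-z}{y-x}+\max_j\inner{z-b_j}{y-z}.
\]
The last term vanishes on $H$. It is at least a positive multiple of $\dist(y,H)$, since the vectors $z-b_j$ positively span $U$. As $H$ meets the interior of $\X$, it is therefore at least $\beta\dist(y,\X\cap H)$ for some $\beta>0$. If $|x-z|<\beta$, every $y\notin H$ thus has a larger value than its projection onto $\X\cap H$. Moreover, $F_j(x)-F_j(z)=\frac12|x-z|^2$ on $H$. So M-FW, started in $\X\cap H$ near $z$, coincides with the scalar method for $\frac12|x-z|^2$ on $\X\cap H$.

This scalar method stays in a plane through $z$ and the center of $\X\cap H$. After a similarity, we may take $z=0$ and the disc of radius $1$ centered at $(1,0)$. Write $x=r(\cos\phi,\sin\phi)$ with $|\phi|=w\sqrt r$ and $w\in W:=[0.7,0.9]$. Such points are feasible for small $r$, and
\[
d=\big(1-(1+r)\cos\phi,\,-(1+r)\sin\phi\big),\qquad|d|^2=\phi^2(1+\Oh(r)),\qquad g(x)=\Oh(r^2).
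\]
The stepsize is less than $1$, so the next iterate is the point of the line $x+\R d$ nearest to $0$. Hence $r_+=r|\sin\phi|/|d|$ and $\tan\phi_+=-d_1/d_2$. It follows that
\[
0<r-r_+=\Oh(r^2),\qquad w_+=1/w-w/2+\Oh(r).
\]
For small $r$, we get $w_+>0.9$ at $w=0.7$ and $w_+<0.7$ at $w=0.9$.

Fix a small $r_0$. By the intermediate value theorem and induction, there are nested compact intervals $W=W_0\supset W_1\supset\cdots$ such that the continuous map $w_0\mapsto w_k$ sends $W_k$ onto $W$. For $w_0\in\bigcap_kW_k$, all $w_k$ lie in $W$. Then $1/r_k$ has bounded increments. The iterates converge to $z$, and $\hat h(x^k)$ is a fixed multiple of $r_k^2$, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

For almost every instance on a definable strictly convex body, and from every starting point, the M-FW algorithm attains the rates previously known on strongly convex sets. It converges linearly away from unconstrained weak Pareto points, and at the rate $\Oh(k^{-2})$ under (A2) or (A3). The exceptional instances cannot be removed, and the exponent $2$ is optimal. We have not settled whether, for a generic instance, the starting points with sublinear convergence form a null set.

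\begin{thebibliography}{99}\small
\bibitem{AFP} P.~B. Assun\c c\~ao, O.~P. Ferreira, and L.~F. Prudente. Conditional gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.}, 78:741--768, 2021.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.}, 36:55--70, 2011.
\bibitem{CZTY} W.~Chen, Y.~Zhao, L.~Tang, and X.~Yang. A tight surrogate-based adaptive step size for the multiobjective conditional gradient method. arXiv:2609.21831, 2026.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Dunn} J.~C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.}, 17:187--211, 1979.
\bibitem{GH} D.~Garber and E.~Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{Proc. ICML}, pages 541--549, 2015.
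\bibitem{GF} A.~G. Gebrie and E.~H. Fukuda. Adaptive generalized conditional gradient method for multiobjective optimization. arXiv:2404.04174, 2024.
\bibitem{GGM} D.~S. Gon\c calves, M.~L.~N. Gon\c calves, and J.~G. Melo. Improved convergence rates for the multiobjective Frank-Wolfe method. arXiv:2406.06457, 2024.
\bibitem{H1} J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
\bibitem{H2} J.~Halbey, C.~Roux, and S.~Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026.
\bibitem{Ham} N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, and H.~Teramoto. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.
\bibitem{Hir} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{KdP} T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Projection-free optimization on uniformly convex sets. In \emph{Proc. AISTATS}, pages 19--27, 2021.
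\bibitem{LP} E.~S. Levitin and B.~T. Polyak. Constrained minimization methods. \emph{USSR Comput. Math. Math. Phys.}, 6(5):1--50, 1966.
\bibitem{Pena} J.~Pe\~na. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.
\bibitem{Pok} S.~Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
\bibitem{TFY} H.~Tanabe, E.~H. Fukuda, and N.~Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. \emph{Optim. Lett.}, 17:333--350, 2023.
\bibitem{Wil} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\bibitem{Zhao} R.~Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.
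\end{thebibliography}

\end{document}
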